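# An Elementary Proof of Universal Approximation for the Neuro-Fuzzy Minimum Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Gottschling and Kreuter stated that neuro-fuzzy networks with the minimum implication rule approximate every continuous function uniformly on compact sets, provided that the transfer function is integrable, symmetric and strictly decreasing away from zero. We give a short proof from a telescoping sum, one elementary integral and the Weierstrass theorem. It applies to every symmetric transfer function that decreases weakly to zero and is positive somewhere off the origin. Neither continuity nor integrability is needed, and the widths of the membership functions can be fixed in advance.

**JEL:** C02; C45

**Keywords:** Fuzzy Logic, Neural Networks, Minimum Rule, Universal Approximation

## Introduction

A neuro-fuzzy network describes a nonlinear relationship as a weighted sum of IF-THEN rules. Under the minimum implication, each rule applies to the degree to which its weakest premise holds. Before such a model is fitted to data, one wants to know that enough rules can reproduce any continuous relationship on a compact domain. Theorem 1 of Gottschling and Kreuter [2] asserts this for integrable, symmetric, strictly unimodal transfer functions $g$.¹

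Two established routes lead toward that result:

1) One identifies a minimum rule with the kernel $g(\|x\|_\infty)$ and appeals to the radial basis function theorem of Park and Sandberg [7]. This is the route of [2]. It leaves the approximation itself to the cited theorem. It also needs the kernel to be integrable over the whole input space, which already fails for the Cauchy density with two inputs.

2) One smooths the kernel, shows that networks can approximate the smoothed kernel, and differentiates with respect to the slopes to obtain polynomials. This is the method of Leshno, Lin, Pinkus and Schocken [3]; related results for multivariate kernels are in [4] and [8]. It dispenses with integrability, but it uses different slopes in different rules, whereas the rules in [2] share their slopes.

The proof below uses the structure of the minimum instead. A minimum of membership grades is an average of *products* of crisp memberships. Each product separates into one-dimensional sums over intervals, and suitable weights make these sums telescope. One estimate then takes care of the discretization, the jumps of $g$ and the tails of $g$ together. The only approximation theorem used is that of Weierstrass.

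## Universal Approximation

### Definitions

*Admissible transfer function:* a function $g:\mathbb R\to\mathbb R$ that is even, is nonincreasing on $[0,\infty)$, tends to $0$ at infinity, and satisfies $g(u_0)>0$ for some $u_0>0$.

Every transfer function allowed in [2] is admissible. Such a function is even and strictly decreasing on $[0,\infty)$. Integrability forces its limit at infinity to be zero, and hence it is positive everywhere. This holds whether integrability is required of $g$ on $\mathbb R$ or of $g(\|x\|)$ on $\mathbb R^r$.

*Minimum rule system:* a function on $\mathbb R^r$ of the form

$$f(x)=\sum_{j=1}^{q}\beta_j\,\min_{1\le k\le r} g(a_{0,j,k}+a_{1,k}\,x_k) \tag{1}$$

with real weights $\beta_j$, offsets $a_{0,j,k}$ and slopes $a_{1,k}$.²

We use the Weierstrass theorem in the following form: every continuous complex-valued function on a compact set $K\subset\mathbb R^r$ is a uniform limit of polynomials in $x_1,\dots,x_r$ with complex coefficients.

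### Theorem 1

*Let $g$ be admissible and fix any nonzero slopes $a_{1,1},\dots,a_{1,r}$. For every compact $K\subset\mathbb R^r$, every continuous $F:K\to\mathbb R$ and every $\varepsilon>0$, there is a system (1) with these slopes such that*

$$\sup_{x\in K}|F(x)-f(x)|<\varepsilon .$$

### Proof

After rescaling the coordinates and $g$, we may assume that all slopes equal $1$ and that $g(0)=1$. Choose $L$ with $K\subset[-L,L]^r$. Let $V$ consist of the uniform limits on $K$ of systems (1) with unit slopes and complex weights. It is a linear space and is closed under uniform limits. It suffices to show that $F\in V$, since taking real parts of the weights does not increase the error.

For $0<t<1$ the set $\{u:g(u)>t\}$ is a bounded interval, whose endpoints we denote by $\pm s(t)$. The function $s\ge0$ is nonincreasing, hence measurable, and it is positive for $t<g(u_0)$. Put

$$m(\xi)=\int_0^1\prod_{k=1}^r\sin\big(\xi_k\,s(t)\big)\,dt,\qquad \xi\in\mathbb R^r. \tag{2}$$

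**(I) For every $\xi$, the function $m(\xi)\,e^{i\xi\cdot x}$ belongs to $V$.**

For an integer $n>L$, let $Z_n$ be the set of multiples of $1/n$ in $[-n,n]$. Consider the system

$$f_n(x)=\sum_{z\in Z_n^r}\Big(\prod_{k}w_k(z_k)\Big)\min_k g(x_k-z_k),\qquad w_k(v)=\frac{e^{i\xi_k(v+1/n)}-e^{i\xi_kv}}{2i}. \tag{3}$$

Any numbers $y_1,\dots,y_r\in[0,1]$ satisfy

$$\min_k y_k=\int_0^1\prod_k\mathbf 1[y_k>t]\,dt. \tag{4}$$

Hence, for $x\in K$,

$$f_n(x)=\int_0^1\prod_k S_k(t)\,dt,\qquad S_k(t)=\sum_{v\in Z_n:\ g(x_k-v)>t}w_k(v).$$

The last sum runs over the points of $Z_n$ in an interval with endpoints $x_k\pm s(t)$, so it telescopes:

$$S_k(t)=\frac{e^{i\xi_kv_+}-e^{i\xi_kv_-}}{2i}. \tag{5}$$

Here $v_-$ is the first of these points and $v_+-1/n$ is the last. If there are none, take $v_-=v_+=x_k$. Replacing $v_\pm$ by $x_k\pm s(t)$ in (5) gives

$$T_k(t)=\sin\big(\xi_ks(t)\big)\,e^{i\xi_kx_k},\qquad\text{and}\qquad \int_0^1\prod_kT_k(t)\,dt=m(\xi)\,e^{i\xi\cdot x}.$$

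Both $S_k$ and $T_k$ have modulus at most $1$.

If $t\ge g(n-L)$, then $s(t)\le n-L$, so the interval lies inside $[-n,n]$. Then $v_\pm$ is within $1/n$ of $x_k\pm s(t)$. This includes the case without grid points, where $2s(t)\le 1/n$. Consequently

$$\Big|\prod_kS_k-\prod_kT_k\Big|\le\sum_k|S_k-T_k|\le\frac1n\sum_k|\xi_k|.$$

If $t<g(n-L)$, the two products differ by at most $2$. Integration over $t$ yields

$$\sup_{x\in K}\big|f_n(x)-m(\xi)\,e^{i\xi\cdot x}\big|\le\frac1n\sum_k|\xi_k|+2\,g(n-L), \tag{6}$$

which tends to zero as $n\to\infty$.

**(II) There is an $\eta\in\mathbb R^r$ such that $e^{i\xi\cdot x}\in V$ for all $\xi$ near $\eta$.**

Since $\int_0^\infty e^{-u}\sin(su)\,du=s/(1+s^2)$, Fubini's theorem gives

$$\int_{(0,\infty)^r}e^{-\xi_1-\dots-\xi_r}\,m(\xi)\,d\xi=\int_0^1\Big(\frac{s(t)}{1+s(t)^2}\Big)^r dt>0. \tag{7}$$

Thus $m(\eta)\neq0$ for some $\eta$. By dominated convergence $m$ is continuous, so it has no zero near $\eta$. There we can divide by $m(\xi)$ in (I).

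**(III) $F$ belongs to $V$.**

Let $P$ be a polynomial of degree at most $d$, and let $h>0$. By Euler's formula,

$$e^{i\eta\cdot x}\,P\Big(\frac{\sin hx_1}{h},\dots,\frac{\sin hx_r}{h}\Big) \tag{8}$$

is a linear combination of the functions $e^{i(\eta+h\ell)\cdot x}$ with $\ell\in\{-d,\dots,d\}^r$. By (II) it belongs to $V$ for small $h$. As $h\to0$ it converges uniformly on $K$ to $e^{i\eta\cdot x}P(x)$, which therefore belongs to $V$ as well. By the Weierstrass theorem we may let $P$ tend uniformly on $K$ to $e^{-i\eta\cdot x}F(x)$. Hence $F\in V$. ∎

The individual devices in this proof have precedents. Identity (4) is the layer-cake formula, familiar in fuzzy set theory as the resolution into level sets [9]. Recovering exponentials from weighted sums of translates is classical harmonic analysis and was applied to networks by Mhaskar and Micchelli [5]. The differences in (3) are related to Funahashi's use of differences to make a monotone transfer function integrable [1]. It is also well known that an open set of frequencies suffices on a compact set (see e.g. [6]). The contribution here is to combine (4) with telescoping weights, which gives (6) for every admissible $g$.

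### Properties of the Construction

The role of the telescoping sum is easiest to see for the Cauchy membership function $g(u)=1/(1+u^2)$. Up to a constant factor, this is a symmetric, strictly unimodal, continuous probability density, a class that [2] expressly includes. Nevertheless

$$\int_{\mathbb R^r}\min_k g(x_k)\,dx=r\,2^r\int_0^\infty\frac{u^{r-1}}{1+u^2}\,du=\infty\qquad\text{for } r\ge2, \tag{9}$$

and by equivalence of norms the same divergence occurs for every kernel $g(\|x\|_p)$. None of these kernels can be normalized to an approximate identity, on which the method of [7] rests. In (5), by contrast, an interval contributes at most $1$ however long it is. It also makes no difference whether the interval contains its endpoints or whether $s(t)$ stays constant over a range of levels. Jumps of $g$ therefore need no separate treatment.

The proof also removes the passage from $p$-norms to the maximum norm in [2]. That passage is incomplete as written. Its second condition chooses the number of rules after the exponent of the norm, while its third chooses the exponent after the number of rules. One can avoid this by applying [7] directly to $g(\|x\|_\infty)$, but the obstruction (9) remains. Table 1 compares the routes, with the work inside the cited theorems included.

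| Route | Steps required | Restrictions |
|---|---|---|
| Radial basis functions [2], [7] | Reduction to a kernel, approximate identity, control of the tail, Riemann sums | Kernel integrable on $\mathbb R^r$; uniform version stated for continuous kernels; common slope depends on $F$ and $\varepsilon$ |
| Smoothing, as in [3] | Mollification, Riemann sums with control near the jumps, differentiation in the slopes, nonvanishing of derivatives, Weierstrass | Slopes vary from rule to rule |
| This paper | Telescoping sum (5), integral (7), Weierstrass via (8) | Any admissible $g$; any prescribed nonzero slopes |

Table 1: Routes to universal approximation with the minimum rule.

Like the theorem in [2], Theorem 1 is a density statement. It gives no bound on the number of rules for a general target $F$, and the rule centers may lie outside $K$.

## Conclusions

The approximation theorem of Gottschling and Kreuter can be proved without radial basis function theory. Writing the minimum as an average of products makes an explicit network telescope to an approximation of a multiple of a plane wave. The multiple is nonzero on an open set of frequencies, and the Weierstrass theorem completes the proof. The argument covers all transfer functions of the original theorem, including those with jumps or heavy tails, and it requires only the weights and offsets to be adjusted.

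## Notes

¹ Universal approximation was known earlier for minimum inference systems whose output is divided by the total firing strength of the rules; see e.g. [10]. The systems of [2] and of this paper have no such normalization.

² Two points of notation in [2] have to be read as its proof intends. The offsets are printed without the rule index $j$, which the proof supplies by setting them equal to $-z_{j,k}/\sigma$; without it the sum would collapse to one rule. The set $K$ is printed as a subset of the function space, but it is used as a compact set of inputs.
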